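# Location and design by competing firms: when every equilibrium selects the Weber point

Claude

*Autonomous unpublished manuscript*

## Abstract

Several firms simultaneously choose a site and a quality for one new facility each, or stay out of the market. Finitely many consumers go to whichever facility, new or existing, attracts them most. A firm earns its sales minus the cost of its quality. The feasible sites form an arbitrary compact metric space. We ask where the firms locate in a mixed Nash equilibrium.

For additive attraction and a regular, subexponential cost of quality, the answer in a large market is given by the Weber problem. With probability tending to one, all consumers are served from sites arbitrarily close to the minimisers of total transport cost. This holds for every equilibrium, symmetric or not, and uniformly in the number of firms, provided the two strongest firms remain comparable.

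For gravity-type attraction with finite positive decay, a unique nondegenerate Weber point, no minimal quality and no existing facilities, agglomeration is exact at every market size if cost is a sufficiently small power of quality. For identical firms the critical power is determined for duopoly and for symmetric equilibria. In both models equilibria exist whenever ties with existing facilities go to the entrants.

**Keywords:** Competitive location, Facility design, Nash equilibrium, Weber problem, Minimum differentiation, All-pay auction.

## 1 Introduction

This paper studies a market that several firms may enter, each deciding where to build and how good a facility to build. Plastria and Carrizosa (2001) solved this problem for a single entrant whose competitors are fixed. We keep their description of consumers and let any number of entrants make the same two decisions at once.

When firms choose only a site, there is no general answer to the question of where they go. Hotelling (1929) argued that competitors cluster, but this *principle of minimum differentiation* is fragile. It fails already for three firms on a segment with uniform demand, where no pure equilibrium exists (Eaton and Lipsey, 1975) and the symmetric mixed equilibrium covers half of the market (Shaked, 1982). With many firms, symmetric equilibria spread out like the demand itself, see Osborne and Pitchik (1986) and Frongillo et al. (2026).

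Our aim is to show that the design decision restores the principle, and that it identifies the place where firms meet. This place is the *Weber point*, which a planner would choose for a single facility in order to minimise total transport cost. The consumers may be distributed in any way, on a line, in the plane or on a network.

The main result, Theorem 7, concerns attraction equal to quality minus transport cost. The cost of quality may be, for instance, a fixed cost plus any positive power of quality. Let the market grow, with its values to the two strongest firms staying within a bounded ratio. Then in every equilibrium, with probability tending to one, all sales and all substantial investments take place near Weber points. The market size required does not depend on the number of firms, so the result covers arbitrarily many potential entrants.

For gravity-type attraction, transport cost is replaced by minus the logarithm of the decay factor. Suppose that quality $\alpha\ge 0$ costs $\alpha^\theta$, that there are no existing facilities, and that the Weber point is unique. Theorem 10 gives an explicit bound on $\theta$, positive in nondegenerate cases, below which every equilibrium places every facility of positive quality exactly at that point. For identical firms, Theorem 11 gives the sharp bound for duopoly and for symmetric equilibria.

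The proofs do not compute equilibria. We let a firm draw a consumer at random and move to the Weber point, with the quality that leaves this consumer indifferent. On average the move saves money. Summed over the firms, the sales lost and gained by such moves cancel, except when three firms are nearly tied for the lead. The main work is to show that in equilibrium this exception is too rare to offset the saving.

The closest earlier work we know of is that of Jagadeesan, Garg and Steinhardt (2023) on content producers, whose model is multiplicative like our gravity model. They characterise when *some* symmetric equilibrium uses a single type of content, show that this type maximises Nash social welfare, and analyse two equal user populations in more detail. Part 1 of Theorem 11 is essentially their criterion, and for two players the underlying idea goes back to Bell and Cover (1980). Our results concern *all* equilibria. They also cover additive attraction, existing facilities and fixed costs, where the scale invariance of those models is lost.

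Agglomeration has also been obtained by adding enough randomness to consumers' utilities, see de Palma et al. (1985, 1989). Location and design equilibria with probabilistic consumers are studied by Sáiz, Hendrix and Pelegrín (2011). Here consumers are deterministic, and the firms create the randomness themselves, as bidders do in an all-pay auction (Baye, Kovenock and de Vries, 1996). That spending on quality escalates with market size is an idea of Shaked and Sutton (1987). We treat only simultaneous decisions. When positions are fixed first, competitors may separate in order to soften the contest in quality (Ashworth and Bueno de Mesquita, 2009).

Section 2 describes the game. Section 3 proves an inequality on which the main results rest, for general attraction functions. Section 4 applies it to additive and to gravity-type attraction. Section 5 deals with ties and with the existence of equilibria.

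## 2 The general location and design game

Let $A$ be a finite set of consumers, with weights $\omega_a>0$ summing to one, and let $S$ be a compact metric space of feasible sites. An *offer* is a pair $s=(\alpha,x)$ consisting of a quality $\alpha\ge\alpha_0$ and a site $x\in S$, where $\alpha_0\ge0$ is given.

The attraction $\mathcal A_a(s)$ of an offer for consumer $a$ is real-valued, continuous, and strictly increasing in $\alpha$. The highest attraction that $a$ feels for an existing facility is $\mu_a<+\infty$, with $\mu_a=-\infty$ if there is none.

An offer requires the expenditure $e(s)=\gamma(\alpha)$, where $\gamma$ is nonnegative, continuous, strictly increasing and unbounded. There are $m\ge2$ firms. The *action* of a firm is either an offer or abstention, which costs nothing.

A *sharing rule* divides the weight of each consumer among the facilities that attract this consumer most, in such a way that the market shares of the firms are Borel functions of their actions. Firm $i$ earns
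$$W_i\cdot(\text{its market share})-(\text{its expenditure}),$$
where $W_i>0$ is the value of the whole market to that firm. Throughout, $W$ denotes the *second largest* of $W_1,\dots,W_m$, counted with multiplicity. It is our measure of market size.

**Examples 1**

**Example 1.1** *Additive attraction* is
$$\mathcal A_a(\alpha,x)=\alpha-c_a(x),\tag{1}$$
where $c_a$ is continuous on $S$. It represents the transport cost of $a$, measured in units of quality. A consumer-specific coefficient of $\alpha$ can be divided out. The truncation at zero used by Plastria and Carrizosa has no effect when $\mu_a>0$.

**Example 1.2** *Gravity-type attraction* is
$$\mathcal A_a(\alpha,x)=\alpha\exp(-c_a(x)),\tag{2}$$
again with $c_a$ continuous. This includes exponential decay with distance and $k_a\alpha/(h_a+\mathrm{dist}_a(x)^2)$ with $h_a,k_a>0$. It also includes $k_a\alpha/\mathrm{dist}_a(x)^p$ when $S$ contains no consumer site.

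In both examples a *Weber point* is a solution of
$$\min_{x\in S}\ \sum_a\omega_ac_a(x).\tag{3}$$

An *equilibrium* is a Nash equilibrium in mixed strategies. We regard it as a family of independent random actions $s_1,\dots,s_m$, with expenditures $e_i=e(s_i)$ and, for offers, sites $x_i$. Let $u_i\ge0$ be the expected profit of firm $i$, and put
$$\varphi_i(t)=\frac{t+u_i}{W_i}.$$
This is the market share at which spending $t$ yields the profit $u_i$.

An offer *captures* $a$ if its attraction for $a$ is at least $\mu_a$ and at least that of every rival offer. Ties thus count as captures. Let $CW_i(s)$ be the expected weight captured by firm $i$ when it takes action $s$ against the equilibrium strategies of its rivals. Abstention captures nothing.

**Lemma 2** *In any equilibrium, under any sharing rule,*
$$CW_i(s)\le\varphi_i(e(s))\quad\text{for every firm } i \text{ and action } s.\tag{4}$$
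*Almost surely, equality holds for $s=s_i$ and no consumer is captured by two firms.*

**Proof.** For abstention (4) is trivial. If $s=(\alpha,x)$ and $\alpha'>\alpha$, then $(\alpha',x)$ wins outright every consumer that $s$ captures. Hence $u_i\ge W_i\,CW_i(s)-\gamma(\alpha')$, and letting $\alpha'\downarrow\alpha$ gives (4).

A firm's market share never exceeds its captured weight, so
$$u_i\le \mathbb E\,[W_i\,CW_i(s_i)-e_i]\le u_i .$$
Both inequalities are therefore equalities. The second gives equality in (4) almost surely. The first shows that almost surely each firm receives the whole weight of every consumer it captures, so no consumer is captured twice. □

An action attaining equality in (4) will be called a *best reply*. It costs at most $W_i$. Lemma 2 also gives
$$\sum_i\frac{\mathbb E\,e_i}{W_i}\le\sum_i\mathbb E\,\varphi_i(e_i)\le1.\tag{5}$$

## 3 Matching-cost view

Fix a reference site $z\in S$. The *matching cost* of an offer $s$ for consumer $a$ is
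$$V_a(s)=\inf\{\gamma(\beta):\ \beta\ge\alpha_0,\ \mathcal A_a(\beta,z)\ge\mathcal A_a(s)\}.$$
In the terminology of Plastria and Carrizosa, it is the cost of the decisive quality at $z$ against the competitor $s$. For abstention put $V_a=0$. Define $V_a^0$ by the same formula with $\mu_a$ in place of $\mathcal A_a(s)$, and set
$$V^0=\max_aV_a^0,\qquad \bar V(s)=\sum_a\omega_aV_a(s),\qquad \rho(s)=\max_a|V_a(s)-e(s)|.$$

Fix an equilibrium, and write
$$V_{ja}=V_a(s_j),\qquad M_{ia}=\max_{j\ne i}V_{ja},\qquad Q_i(v)=\sum_a\omega_a\,\mathbb P(M_{ia}\le v).$$
If an offer $s$ of firm $i$ captures $a$, then $M_{ia}\le V_a(s)$. For $v\ge V^0$, the offer at $z$ of cost $v$ captures $a$ exactly when $M_{ia}\le v$. By (4), the *slack* therefore satisfies
$$\sigma_i(v):=\varphi_i(v)-Q_i(v)\ge0\qquad(v\ge V^0).\tag{6}$$

In the rest of this section we assume that, above some level of spending, a change of site can be compensated by a small relative change in expenditure.

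**Assumption (H).** There are $\tau_0>0$ with $\tau_0\ge V^0$, and $\kappa=\exp(\eta)$ with $0<\eta\le1/400$, such that
$$e(s)\le t\ \Rightarrow\ V_a(s)\le\kappa t,\qquad\qquad V_a(s)\le t\ \Rightarrow\ e(s)\le\kappa t$$
for every $t\ge\tau_0$, every consumer $a$, and every offer $s$ with $e(s)\le\max_iW_i$.

Let
$$F_j(t)=\mathbb P(e_j\le t),\qquad G_i=\prod_{j\ne i}F_j,\qquad H=\prod_jF_j .$$
For $t\ge\tau_0$, (H) and (6) give
$$G_i(t)\le Q_i(\kappa t)\le\varphi_i(\kappa t).\tag{7}$$
Also by (H), an offer costing at most $t$ can capture a consumer only if all rivals spend at most $\kappa^2t$. Hence, for $t\ge\tau_0$,
$$\varphi_i(e(s))\le G_i(\kappa^2t)\quad\text{for every best reply } s \text{ of firm } i \text{ with } e(s)\le t.\tag{8}$$

We first show that the highest expenditure is rarely small.

**Lemma 3** *For $t\ge\tau_0$ one has $H(t)\le2\kappa t/W$.*

**Proof.** Let $s$ be a best reply of firm $i$ with $e(s)\le t$. The events "all rivals spend at most $t$" and "$s$ captures $a$" both imply $M_{ia}\le\kappa t$. For a consumer $a$ drawn with probabilities $\omega$, the first event therefore occurs without the second with probability at most
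$$Q_i(\kappa t)-CW_i(s)\le\kappa t/W_i .$$
Apply this to the two firms with the largest $W_i$. Almost surely at least one of them fails to capture $a$, and the bound follows. □

The next lemma says that the highest expenditure cannot concentrate in a narrow range. It is a quantitative form of the usual argument against atoms in an all-pay auction. Its constant does not depend on $m$.

**Lemma 4** *For $t\ge2\tau_0$ one has $H(t)\ge(1-108\eta)\,H(\kappa^2t)>0$.*

**Proof.** Put $\varepsilon=1-\kappa^{-9}\le9\eta$ and $v=\kappa^6t$. We first prove
$$H(\kappa^2t)-H(t)\le6\varepsilon\,H(\kappa^6t).\tag{9}$$
We may assume $H(v)>0$. Condition on the event that all firms spend at most $v$, under which their actions remain independent. Let $p_l$ and $q_l$ be the conditional probabilities that $e_l$ lies in
$$J=\,]t/\kappa^2,\ \kappa^4t]\qquad\text{and}\qquad J_0=\,]t,\ \kappa^2t],$$
respectively.

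A best reply of firm $l$ with cost $e\in J$ captures nothing unless all rivals spend at most $v$. By (7), its conditional expected captured weight is
$$\frac{\varphi_l(e)}{G_l(v)}\ge\frac{\varphi_l(t/\kappa^2)}{\varphi_l(\kappa v)}=1-\varepsilon_l,\qquad\text{where }\ \varepsilon_l=\frac{\varepsilon\kappa v}{\kappa v+u_l}\le\varepsilon .$$
Captured weights sum to at most one. So for every set $L$ of firms,
$$\sum_{l\in L}(1-\varepsilon_l)p_l\le1-\prod_{l\in L}(1-p_l),\tag{10}$$
and the same holds with $q_l$ in place of $p_l$.

*Step 1: every $q_j$ is at most $3\varepsilon$.* Suppose $q_j>3\varepsilon$, and let $R=\sum_{l\ne j}p_l$. From (10),
$$(1-\varepsilon_j)p_j+(1-\varepsilon)R\le p_j+(1-p_j)R .$$
Thus $(p_j-\varepsilon)R\le\varepsilon_jp_j$. Since $p_j>3\varepsilon$, we get $R\le\frac32\varepsilon_j$.

Put $t'=(1-3\varepsilon)\kappa v$, which is at least $\tau_0$. If a firm $l\ne j$ has a best reply of cost $e\le t/\kappa^2$, then (8) and (7) give
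$$\varphi_l(e)\le G_l(t)\le(1-q_j)G_l(v)\le(1-3\varepsilon)\varphi_l(\kappa v)\le\varphi_l(t'),$$
so $e\le t'$. It follows that $G_j(t/\kappa^2)\le G_j(t')\le\varphi_j(\kappa t')$.

Firm $j$ has a best reply with cost in $J_0$. Hence, by (8) and (7),
$$\varphi_j(t)<G_j(\kappa^4t)\le G_j(t/\kappa^2)+R\,G_j(v)\le\varphi_j(\kappa t')+\tfrac32\varepsilon_j\varphi_j(\kappa v).$$
Multiplying by $W_j$ and subtracting $u_j$ yields
$$t<\kappa t'+\tfrac32\varepsilon\kappa v\le(1-\tfrac32\varepsilon)\kappa^8t<(1-\varepsilon)\kappa^8t=t/\kappa,$$
a contradiction.

*Step 2: $\sum_lq_l\le6\varepsilon$.* Otherwise Step 1 provides a set $L$ with $q:=\sum_{l\in L}q_l\in\,]6\varepsilon,9\varepsilon]$. Let $\Sigma_2$ and $\Sigma_3$ be the second and third elementary symmetric functions of $(q_l)_{l\in L}$. Then
$$\Sigma_2\ge\tfrac12q(q-3\varepsilon)>\tfrac32\varepsilon q,\qquad \Sigma_3\le\tfrac13q\,\Sigma_2\le3\varepsilon\,\Sigma_2 .$$
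By (10) for the $q_l$ and Bonferroni's inequality,
$$(1-\varepsilon)q\le q-\Sigma_2+\Sigma_3<q-\tfrac32(1-3\varepsilon)\varepsilon q .$$
This is impossible because $\varepsilon<1/9$. Step 2 is proved, and (9) follows by a union bound.

*Step 3.* Let $y_n=H(\kappa^{2n}t)$ and $\lambda=1-12\varepsilon$. Then $\lambda\ge0.73$, so $\lambda^2\ge\frac12$. Expenditures are bounded, so $y_n=1$ for large $n$. If $y_k\ge\lambda y_{k+1}$ for all $k>n$, then (9) gives
$$y_n\ge y_{n+1}-6\varepsilon y_{n+3}\ge(1-6\varepsilon/\lambda^2)\,y_{n+1}\ge\lambda y_{n+1}.$$
By downward induction, $y_0\ge\lambda y_1>0$. □

We need two more elementary facts. The first explains why only near-ties among three firms will matter.

**Lemma 5** *Let $v_1,\dots,v_m,w_1,\dots,w_m$ be real numbers, and let*
$$N=\#\{i:\ w_i\ge v_j\ \ \forall j\ne i\}+\#\{i:\ v_i\ge w_j\ \ \forall j\ne i\}.$$
*Suppose $w_i$ is a largest one of the $2m$ numbers. Then $N\ge1$. Moreover $N\ge2$, unless there are indices $j,l$ such that $i,j,l$ are distinct, $w_j>v_i$ and $v_l>v_i$.*

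**Proof.** Index $i$ belongs to the first set. Let $j$ maximise $w_j$ over $j\ne i$. If $v_i\ge w_j$, then $i$ also belongs to the second set. Otherwise either $j$ belongs to the first set, or some $l\ne j$ has $v_l>w_j>v_i$. In the last case $l\ne i$. □

The second fact is a simple relative of the inequality of van den Berg and Kesten (1985). If the pairs of events $(E_j,E_j')$ are independent across $j$, then
$$\mathbb P(E_j\cap E'_l\text{ occurs for some }j<l)\le\mathbb P\Big(\bigcup_jE_j\Big)\,\mathbb P\Big(\bigcup_lE'_l\Big).\tag{11}$$
To see this, condition on the first $j$ for which $E_j$ occurs. With $j\ne l$ in place of $j<l$, the bound holds with a factor 2.

We can now bound what the firms would save by moving to $z$. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

**Theorem 6** *Under (H), every equilibrium and every $\tau\ge3\tau_0$ satisfy*
$$\sum_i\frac1{W_i}\,\mathbb E\Big[e_i-\bar V(s_i)-\frac{6\rho(s_i)^2}{e_i}\ ;\ e_i>\tau\Big]\le10^5\,\eta^2\,\frac{\tau}{W}.\tag{12}$$

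**Proof.** Draw two consumers $a,b$ with probabilities $\omega$, independently of each other and of the actions. Let $X_i$ indicate that firm $i$ captures $a$, and let $Y_i$ indicate that $V_{ib}\ge M_{ia}$. Put
$$Z=\sum_{i:\,e_i>\tau}(X_i-Y_i).$$
If $e_i>\tau$, all matching costs of $s_i$ are finite and exceed $\tau/\kappa$, by (H). Write $\bar\sigma_i(s)=\sum_b\omega_b\sigma_i(V_b(s))$. Given such an $s_i$, the mean of $X_i$ is $\varphi_i(e_i)$, and the mean of $Y_i$ is
$$\sum_b\omega_bQ_i(V_b(s_i))=\varphi_i(\bar V(s_i))-\bar\sigma_i(s_i).$$
Therefore
$$\mathbb EZ=\sum_i\mathbb E\Big[\frac{e_i-\bar V(s_i)}{W_i}+\bar\sigma_i(s_i)\ ;\ e_i>\tau\Big].\tag{13}$$
We bound $\mathbb EZ$ from above in three steps.

*Step 1: cancellation.* Define two kinds of events.

- $B$: all firms spend at most $\kappa^2\tau$, and at least two spend more than $\tau/\kappa^2$.
- $T_i(a,b)$: both $M_{ia}$ and $M_{ib}$ are at most $V_{ib}$, and two distinct rivals $j,l$ of $i$ have $V_{jb}>V_{ia}$ and $V_{la}>V_{ia}$.

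Let $Z'$ be $Z$ with $a$ and $b$ exchanged. We claim that almost surely
$$Z+Z'\le2\cdot\mathbf 1_B+\sum_{i:\,e_i>\tau}\big(\mathbf 1_{T_i(a,b)}+\mathbf 1_{T_i(b,a)}\big).$$
This is clear if nobody spends more than $\tau$. It is also clear on $B$, since $\sum_iX_i\le1$.

In the remaining case there is a $t\in\{\tau,\tau/\kappa^2\}$ such that the highest expenditure exceeds $\kappa^2t$, while every firm with $e_j\le\tau$ has $e_j\le t$. By (H), all matching costs of such a firm are strictly below all those of the highest spender.

Apply Lemma 5 to $v_j=V_{ja}$ and $w_j=V_{jb}$, exchanging the two lists if necessary. A firm with $e_j\le\tau$ neither contributes to $N$ nor owns a largest number. Hence $Z+Z'\le2-N$, and the lemma proves the claim. Since $Z$ and $Z'$ have the same distribution,
$$\mathbb EZ\le\mathbb P(B)+\sum_i\mathbb P\big(T_i(a,b),\ e_i>\tau\big).\tag{14}$$

*Step 2: the event $B$.* Condition on all firms spending at most $\kappa^2\tau$. By Lemma 4, used twice, some firm spends more than $\tau/\kappa^2$ with probability at most $216\eta$. By (11), two firms do so with probability at most $(216\eta)^2$. Lemma 3 now gives
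$$\mathbb P(B)\le(216\eta)^2\cdot\frac{2\kappa^3\tau}{W}\le10^5\eta^2\frac{\tau}{W}.\tag{15}$$

*Step 3: the events $T_i$.* Fix a best reply $s_i=s$ of cost $e>\tau$, and let $h=\max_aV_a(s)$. For fixed consumers $a,b$ put
$$\pi_{ab}=\mathbb P\big(V_a(s)<M_{ib}\le h\big),\qquad \Omega_{ab}=\{M_{ia}\le h,\ M_{ib}\le h\}.$$
We have $h/\kappa\ge2\tau_0$ and $G_i(h/\kappa)/G_i(\kappa h)\ge H(h/\kappa)/H(\kappa h)$. So (H) and Lemma 4 give
$$\mathbb P(\Omega_{ab})\ge G_i(h/\kappa)\ge\tfrac23G_i(\kappa h)\ge\tfrac23Q_i(h)\ge\tfrac23CW_i(s)\ge\frac{2e}{3W_i}.$$

The event $T_i(a,b)$ is contained in $\Omega_{ab}$, and conditionally on $\Omega_{ab}$ the rivals are independent. By (11), its probability is at most $2\pi_{aa}\pi_{ab}/\mathbb P(\Omega_{ab})$. It is also at most $\pi_{ab}$. Hence
$$\mathbb P\big(T_i(a,b)\mid s,a,b\big)\le\min\Big\{1,\ \frac{3W_i\pi_{aa}}{e}\Big\}\,\pi_{ab}.\tag{16}$$

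By (6), and because $s$ is a best reply,
$$\sum_b\omega_b\pi_{ab}=Q_i(h)-Q_i(V_a(s))\le\sigma_i(V_a(s))+\frac{2\rho(s)}{W_i},$$
$$\sum_a\omega_a\pi_{aa}\le Q_i(h)-CW_i(s)\le\frac{h-e}{W_i}\le\frac{\rho(s)}{W_i}.$$
Average (16) first over $b$ and then over $a$. Use the first entry of the minimum for the slack term, and the second entry for the other term. This gives
$$\mathbb P\big(T_i(a,b)\mid s_i=s\big)\le\bar\sigma_i(s)+\frac{6\rho(s)^2}{W_i\,e}.\tag{17}$$

Insert (15) and (17) in (14), and compare with (13). The slack terms are bounded and appear on both sides. Cancelling them leaves (12). □

## 4 Location at equilibrium

From now on $z$ is a Weber point, and
$$\Delta_a(x)=c_a(x)-c_a(z),\qquad \|\Delta(x)\|=\max_a|\Delta_a(x)|,\qquad g(x)=\sum_a\omega_a\Delta_a(x).$$
Thus $g\ge0$, and $g$ vanishes exactly at the Weber points.

### 4.1 Additive attraction in large markets

Call the cost $\gamma$ *regular and subexponential* if for large $\alpha$ it is twice continuously differentiable with $\gamma'>0$, and for some constant $K$
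$$|\gamma\gamma''|\le K(\gamma')^2\ \text{ for large }\alpha,\qquad\qquad\lim_{\alpha\to\infty}\frac{\gamma'(\alpha)}{\gamma(\alpha)}=0.\tag{18}$$
This holds for $\gamma_0+\gamma_1\alpha^\theta$ with any $\gamma_0\ge 0$ and $\gamma_1,\theta>0$, and for $\exp(\alpha^\beta)$ with $0<\beta<1$.

**Theorem 7** *Let attraction be additive, and let the cost be regular and subexponential. Fix $\Lambda\ge1$, $\delta\in\,]0,1[$, and an open set $U\subseteq S$ containing all Weber points. Then there is a number $W^*$, independent of the number of firms, with the following property.*

*If $W\ge W^*$ and $\max_iW_i\le\Lambda W$, then in every equilibrium, with probability at least $1-\delta$:*

1. *all consumers patronise new facilities located in $U$; and*
2. *every firm that spends more than $\delta W$ locates in $U$.*

**Proof.** Choose $D>0$ with $\|\Delta(x)\|\le D$ on $S$. The matching costs are
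$$V_a(\alpha,x)=\gamma\big(\max\{\alpha_0,\ \alpha-\Delta_a(x)\}\big),$$
and $V^0$ is finite and does not depend on the firms.

Put $\tau=\delta W/10$ and $\tau_0=\tau/3$. Let $I$ be the interval of qualities with $\tau_0/2\le\gamma(\alpha)\le2\Lambda W$. Take $W$ so large that $\tau_0/2\ge V^0$ and that the regularity conditions hold on $I$.

Write $r=\gamma'/\gamma$. By (18),
$$\Big|\frac{d\log r}{d\log\gamma}\Big|=\Big|\frac{\gamma\gamma''}{(\gamma')^2}-1\Big|\le K+1 .$$
So any two values of $r$ on $I$ differ by a factor of at most $C=(120\Lambda/\delta)^{K+1}$. Set $\eta=D\max_Ir$ and $\kappa=\exp(\eta)$. Then $\eta\to0$ as $W\to\infty$, and we may assume $\eta\le1/400$.

We check (H). Within $I$, changing the quality by at most $D$ changes $\log\gamma$ by at most $\eta<\log2$. Hence, if $\tau_0\le\gamma(\beta)\le\Lambda W$, the interval $[\beta-D,\beta+D]$ lies in $I$, and on it $\gamma$ stays within a factor $\kappa$ of $\gamma(\beta)$. Taking $\gamma(\beta)=t$ proves both implications of (H) for $\tau_0\le t\le\Lambda W$. For larger $t$ they follow from $e(s)\le\Lambda W$.

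Consider an offer $s=(\alpha,x)$ of cost $e\in\,]\tau,\Lambda W]$. On $[\alpha-D,\alpha+D]$ we have $|\gamma''|\le Kr^2\gamma\le2Ke\eta^2/D^2$. Taylor's formula gives
$$e-\bar V(s)\ge\gamma'(\alpha)g(x)-K\eta^2e\ge e\Big(\frac{\eta\,g(x)}{CD}-K\eta^2\Big).$$
Moreover $\rho(s)\le(\kappa-1)e\le2\eta e$. Substituting in (12), and using (5) and $\tau\le W$, we obtain
$$\sum_i\frac{\mathbb E[e_i\,g(x_i);\ e_i>\tau]}{W_i}\le CD\,(K+24+10^5)\,\eta.\tag{19}$$

By compactness, $g\ge g_U$ on $S\setminus U$ for some $g_U>0$. The left side of (19) is therefore at least
$$\frac{\delta g_U}{10\Lambda}\sum_i\mathbb P(e_i>\tau,\ x_i\notin U).$$
The right side tends to zero as $W\to\infty$, and depends neither on $m$ nor on the equilibrium. So for large $W$, with probability at least $1-\delta/2$, every firm spending more than $\tau$ locates in $U$.

Finally, $H(\kappa^2\tau)\le2\kappa^3\tau/W\le\delta/2$ by Lemma 3. Suppose some firm spends more than $\kappa^2\tau$. Then all its matching costs exceed $\kappa\tau$. Every consumer strictly prefers it to the existing facilities and to every offer costing at most $\tau$. So all consumers patronise firms spending more than $\tau$, and both assertions follow. □

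**Examples 8**

**Example 8.1** With transport cost proportional to Euclidean distance in the plane, the firms gather at the classical Fermat–Weber point, constrained to $S$. On a network they gather at the medians. In particular, three firms on a segment go to the median set in a large market.

**Example 8.2** With squared Euclidean distance, and $S$ containing the centre of gravity of demand, the firms gather at that centre. On a line this is the mean, whereas two firms that choose only a site go to the median.

**Example 8.3** Suppose each entrant opens $p$ outlets with one common quality, at total cost $\gamma(\alpha)$. Replace $S$ by $S^p$, and let $c_a$ be the transport cost to the nearest outlet. Theorem 7 then says that in a large market, with high probability, every chain that sells anything has a nearly optimal $p$-median configuration.

**Remark 9** The growth condition in (18) cannot be relaxed to allow $\gamma(\alpha)=\exp(\theta\alpha)$, for any $\theta>0$. Take $S=[-1,1]$ and two consumers of equal weight at $\pm1$. Let the transport cost be $\beta$ times squared distance, with $\beta\theta\ge4\log4$. The Weber point is $0$. Let $U=\,]-\frac12,\frac12[$, and take five firms with $W_i=W$.

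An offer at $1$ of cost $W/4$ attracts the consumer there more than any offer in $U$ of cost at most $W$. If assertion 1 held with probability above $0.9$, each firm could secure more than $0.45W-0.25W=W/5$. Total profit would then exceed $W$, which is impossible.

### 4.2 Gravity-type attraction and power costs

Let attraction be given by (2), let $\gamma(\alpha)=\alpha^\theta$ with $\theta>0$, and assume that the Weber point $z$ is unique. Then
$$V_a(s)=\max\{\alpha_0^\theta,\ e(s)\exp(-\theta\Delta_a(x))\}.\tag{20}$$
Define
$$\theta^\circ=\inf_{x\ne z}\frac{g(x)}{\|\Delta(x)\|^2}.$$
We call $z$ *nondegenerate* if $\theta^\circ>0$. This is so when $S$ is finite. It is also so when the $c_a$ are Lipschitz and $g$ grows at least quadratically with the distance from $z$.

**Theorem 10** *In this model let $\theta\le\theta^\circ/400$. For any number of firms and any $W_1,\dots,W_m$, every equilibrium satisfies*
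$$\theta\sum_i\frac{\mathbb E[e_i\,g(x_i);\ e_i>3V^0]}{W_i}\le\frac{2V^0}{W}.\tag{21}$$
*In particular, if $\alpha_0=0$ and there are no existing facilities, then almost surely every facility of positive quality is located exactly at $z$.*

**Proof.** For a site $x$ put $y=\theta\|\Delta(x)\|$. From $\theta^\circ\|\Delta(x)\|^2\le g(x)\le\|\Delta(x)\|$ we get
$$y\le\frac1{400},\qquad y^2\le\frac{\theta g(x)}{400}.$$
By (20), Assumption (H) holds with $\eta=1/400$ and any $\tau_0>V^0$.

For an offer of cost $e>3\tau_0$, the maximum in (20) is attained by its second term. Since $\exp(-w)\le1-w+w^2$ for $|w|\le1$, we have $e-\bar V\ge e(\theta g-y^2)$. Also $\rho\le1.01\,ey$. Hence
$$e-\bar V-6\rho^2/e\ge e(\theta g-8y^2)\ge0.98\,\theta eg .$$
For $\tau=3\tau_0$ the right side of (12) equals $1.875\,\tau_0/W$. Dividing by $0.98$ and letting $\tau_0\downarrow V^0$ proves (21). In the particular case $V^0=0$, and $g$ vanishes only at $z$. □

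For identical firms a sharp threshold can be given. Put
$$\Psi(t,x)=\sum_a\omega_a\exp(-t\Delta_a(x)),\qquad\theta^*=\sup\{t\ge0:\ \Psi(t,x)\le1\ \ \forall x\in S\}.$$
For $x\ne z$ the function $\Psi(\cdot,x)$ is strictly convex, with $\Psi(0,x)=1$. So $\Psi(\theta,\cdot)\le1$ on $S$ exactly when $\theta\le\theta^*$. If $\theta<\theta^*$, the inequality is strict away from $z$.

The bound on $\exp(-w)$ used above shows that $\theta^\circ\le\theta^*$. Conversely, $\theta^*>0$ implies $\theta^\circ>0$, because $\exp(-w)-1+w$ is at least a positive multiple of $w^2$ on bounded sets.

Call an equilibrium *agglomerated* if almost surely all offers of positive quality are made at one fixed site. We use Theorem 1 of Baye, Kovenock and de Vries (1996) on the all-pay auction with $m\ge2$ bidders of equal value $W$. It contains the following statements.

- In every equilibrium all profits are zero, and at least two bidders randomise continuously over the whole of $[0,W]$.
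- The unique symmetric equilibrium has the bid distribution
$$F(t)=(t/W)^{1/(m-1)},\qquad0\le t\le W.\tag{22}$$
- For $m=2$ there is no other equilibrium.

**Theorem 11** *In the model of this subsection let $\alpha_0=0$, let there be no existing facilities, and let $W_i=W$ for all $i$.*

1. *An agglomerated equilibrium exists if and only if $\theta\le\theta^*$, and its site is then $z$.*
2. *If $\theta<\theta^*$, there is exactly one symmetric equilibrium: every firm locates at $z$ and spends according to (22). If moreover $m=2$, there is no other equilibrium.*

**Proof.** Let $\theta\le\theta^*$. Against rivals at $z$ who use (22), an offer $s=(\alpha,x)$ captures an expected weight of at most
$$\bar V(s)/W=e(s)\Psi(\theta,x)/W\le e(s)/W .$$
Offers at $z$ of cost at most $W$ break even. So this profile is an equilibrium.

Conversely, take an equilibrium agglomerated at a site $x'$. Consumers then go to the highest spender. The event that nobody spends anything has probability zero. Otherwise all $u_i$ would be positive, nobody would abstain, and all firms would tie with positive probability, contrary to Lemma 2. By that lemma, the expenditures form an equilibrium of the all-pay auction.

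Hence some firm has $u_i=0$ and $G_i(t)=t/W$ on $[0,W]$. Applying (4) to its offers of small cost at an arbitrary site $x$ gives
$$\sum_a\omega_a\exp\big(\theta(c_a(x')-c_a(x))\big)\le1 .$$
For $x=z$, Jensen's inequality yields $g(x')\le0$, so $x'=z$. The displayed inequality then says that $\theta\le\theta^*$. This proves part 1.

For part 2, draw consumers $a,b$ as in Theorem 6. We claim that
$$\sum_i\mathbb P(V_{ib}\ge M_{ia})\ge1.\tag{23}$$
For $m=2$, exchange $a$ and $b$ in the second term. The sum becomes $\mathbb P(V_{1b}\ge V_{2a})+\mathbb P(V_{2a}\ge V_{1b})\ge1$.

In a symmetric equilibrium, let $\Phi_a$ be the distribution function of $V_{1a}$, and let $\Phi=\sum_a\omega_a\Phi_a$. By convexity, the sum in (23) is
$$m\int\sum_a\omega_a\Phi_a^{m-1}\,d\Phi\ \ge\ m\int\Phi^{m-1}\,d\Phi\ \ge\ 1 .$$

By (6), (23) and (5),
$$\sum_i\mathbb E\,\varphi_i(\bar V(s_i))\ge1\ge\sum_i\mathbb E\,\varphi_i(e_i).$$
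So $\sum_i\mathbb E[e_i-\bar V(s_i)]\le0$. But $e-\bar V=e\,(1-\Psi(\theta,x))$ is nonnegative, and vanishes only if $e=0$ or $x=z$. The equilibrium is therefore agglomerated at $z$, and the quoted uniqueness statements finish the proof. □

**Example 12** Let $c_a(x)=\beta\|x-x_a\|^2$ with $\beta>0$, and let $S$ be the convex hull of the consumer sites $x_a$. Then $z$ is their centre of gravity and $g(x)=\beta\|x-z\|^2$. If $S$ lies within distance $R$ of $z$, then $\|\Delta(x)\|\le3\beta R\|x-z\|$, so $\theta^\circ\ge1/(9\beta R^2)$.

For two equal towns at $\pm R$ on a line, $\Psi(t,x)=\exp(-t\beta x^2)\cosh(2t\beta Rx)$. This gives $\theta^*=1/(2\beta R^2)$.

**Remark 13** We do not know the exact threshold for asymmetric equilibria with three or more firms. It can be smaller than $\theta^*$, at least if decay factors are allowed to vanish.

Take $\theta=W=1$, three sites $z,z_1,z_2$, and two towns of weight $\frac12$. Every consumer has decay factor 1 at $z$. In town $k$, four fifths of the weight has factor 2 at $z_k$ and one fifth has factor 1 there. The factor at the other town's site is 0. Then $\Psi(1,z_k)=0.9$, so $\theta<\theta^*$.

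Now place two firms at each $z_k$, spending uniformly on $[0,\frac12]$. They break even, and gain nothing by changing towns. An offer of cost $v$ at $z$ captures $0.6v+0.8v^2$ for $v\le\frac12$, and $0.2+0.4(v+v^2)$ for $\frac12\le v\le1$. Neither amount exceeds $v$, so this dispersed profile is an equilibrium.

## 5 Tie resolution rules and existence

The results above hold for every equilibrium under every sharing rule. It remains to show that equilibria exist. Following Plastria and Carrizosa, call a sharing rule *novelty oriented* if a consumer gives nothing to existing facilities whenever a new facility is among the most attractive ones. They showed that without this property even a single entrant may have no optimal decision. Ties *between* entrants, by contrast, turn out to be irrelevant.

**Theorem 14** *The game of Section 2 has an equilibrium under every novelty oriented sharing rule, and all such rules have the same equilibria.*

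**Proof.** We use the theorem of Simon and Zame (1990). Suppose finitely many players have compact metric action spaces. Suppose also that a bounded, upper hemicontinuous correspondence assigns to each action profile a nonempty, compact, convex set of payoff vectors. Then some Borel selection of this correspondence defines a game with a mixed equilibrium.

Restrict qualities to $[\alpha_0,\bar\alpha]$, where $\gamma(\bar\alpha)>\max_iW_i$, and add abstention as an isolated action. To each profile assign all profit vectors obtained by dividing each consumer's weight among the facilities, new or existing, that attract this consumer most. These sets are nonempty, compact, convex and uniformly bounded. A facility that is not among the most attractive at a profile is not among them at nearby profiles, so the correspondence is upper hemicontinuous.

Hence an equilibrium exists for some sharing rule. Offers of quality above $\bar\alpha$ lose money, so it remains an equilibrium when they are admitted.

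Now take any equilibrium under any sharing rule, and replace that rule by a novelty oriented one. By Lemma 2, almost surely no consumer is captured twice. Each firm therefore receives exactly the weight it captures, and still earns $u_i$. By (4), no deviation earns more. So the same strategies form an equilibrium under the new rule, which proves both assertions. □
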